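# Aligned Codes and the Overhead of Coded Sparse Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse product $C=A^{\intercal}B$ takes some number $F$ of scalar multiplications. To tolerate any $S$ stragglers, codes that combine fixed blocks need about $(S+1)F$ multiplications in total, as replication does. We find the optimum when the code may adapt to the sparsity pattern.

Let the number $N$ of workers be fixed. Let $A$ and $B$ have $s$ rows of polynomial length and random patterns of densities $s^{-\alpha}$ and $s^{-\beta}$, with $\alpha+\beta<1$ and polynomially many nonzeros per row. Consider numerically stable bilinear codes that do not mix different rows and use polynomially fewer than $F$ accumulators. Their minimum total work is $(1+S/a^*+o(1))F$, where $a^*=\max\{uv: u\alpha+v\beta<1\}$, provided that $a^*\le N-S$. A new *aligned code* attains it. When $m\alpha+n\beta<1$, this code has recovery threshold $mn$, computation overhead $1+o(1)$ and decoding time $O(nnz(C))$.

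For the same class we find the tradeoff between work and accumulators, and the sharp constant for random stragglers. We also prove a lower bound over any field for local codes that mix rows arbitrarily.

## I. Introduction

We consider the computation of $C=A^{\intercal}B$, with $A\in\mathbb R^{s\times r}$ and $B\in\mathbb R^{s\times t}$, by a master and $N$ workers, some of which may straggle. For dense inputs, coding is a very effective remedy [2]. The polynomial code [3] splits $A$ and $B$ into $m$ and $n$ blocks. Each worker does a $1/mn$ share of the work, and any $mn$ workers suffice.

Wang, Liu and Shroff [1] observed that this gain can vanish on sparse inputs, because a sum of $m$ sparse blocks is about $m$ times denser than one block. They asked whether coding is an efficient remedy in the sparse case at all. Their sparse code has recovery threshold $\Theta(mn)$ with high probability and computation overhead $\Theta(\ln(mn))$.

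Later work lowered the number of blocks combined at each worker [4]–[8]. Wang et al. [4] for matrix–vector products, and Das et al. [7] for matrix–matrix products, gave codes that meet the following bound: to tolerate any $S$ stragglers, every block product must appear at $S+1$ workers.

### A. Motivation: Coding Versus Replication

Let $F$ be the number of multiplications in the uncoded sparse product. On random sparse inputs, the bound of [4], [7] means a total work of about $(S+1)F$. Plain replication costs the same. Measured by total work, the optimal codes of this kind therefore gain nothing.

That bound counts blocks chosen before the matrices are seen. However, the master knows where the nonzeros are. This leads to our question: *how much work is needed to tolerate $S$ stragglers when the code may use the sparsity pattern?*

### B. Main Contribution

We answer this question exactly for random patterns and a fixed number of workers, within the class of stable row-wise codes with a limited number of accumulators (Section II). The answer is a staircase in the density exponents that runs from replication to the dense optimum.

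The *aligned code* attains the staircase. It packs the nonzeros of each row into tuples, encodes each tuple into one number, and accumulates together the products that come from the same tuples of columns. Coding then creates no new nonzeros. The price is a larger table of accumulators at each worker.

The converse is the main technical part. It allows encoders and decoders that depend arbitrarily on the patterns. We regard the decoding coefficients of an accumulator as a probability distribution on the entries of $C$. Stability and the absence of dense blocks force a typical multiplication to serve only a bounded number of entries. A trace inequality then shows that each entry of each row product needs $S$ units of redundancy among the multiplications that serve it.

Several ingredients are classical.

- Each packed block is encoded by the polynomial code [3].
- Grouping by repeated patterns inside strips goes back to Lupanov [9], the Four Russians method [10] and biclique partitions [11].
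- The converse adapts the double counting of Kővári, Sós and Turán [12].
- The trace inequality is an analytic relative of the Singleton-type argument for locally repairable codes [13].

## II. Preliminary

Let $\mathcal A_k\subseteq[r]$ and $\mathcal B_k\subseteq[t]$ be the supports of row $k$ of $A$ and $B$, and put $T_k=\mathcal A_k\times\mathcal B_k$. A *term* is a pair $(k,q)$ with $q=(i,j)\in T_k$. It stands for the contribution $A_{ki}B_{kj}$ to $C_q$. There are $F=\sum_k|T_k|$ terms.

**Definition 1 (Code).** Each worker receives some linear *forms* in the nonzero entries of $A$, and some in those of $B$. It has a set of *cells* (accumulators) $y_e$, initially zero, and performs a list of *multiply-adds*
$$y_e\leftarrow y_e+f(A)f'(B).$$
The code *tolerates* a set $J$ of stragglers if there are $r\times t$ matrices $D_e^J$, zero for the cells of workers in $J$, such that
$$C=\sum\nolimits_e y_eD_e^J \tag{1}$$
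for all values of the nonzero entries. Every ingredient may depend on the patterns, but not on the values. The code is *row-wise* if, in each multiply-add, $f$ and $f'$ involve a single common row.

We write $W_w$ for the number of multiply-adds of worker $w$, $W=\sum_wW_w$ for the total work, and $M$ for the total number of cells. A worker that multiplies two coded sparse matrices in the usual way fits this model. Any linear processing of its cells is absorbed into (1) and is free in our lower bounds.

Some limit on $M$ is necessary. With $M$ of order $F$, one could list all terms and code the list as a dense vector, but decoding would then cost as much as the product.

**Definition 2 (Amplification).** Give the nonzero entries independent standard Gaussian values, so that $\mathbb E\|C\|_F^2=F$. The amplification of a real code is
$$\kappa=\max_J\ \frac1F\sum\nolimits_e\|D_e^J\|_F^2\ \mathbb E[y_e^2],$$
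where the maximum is over the tolerated sets under consideration.

Independent zero-mean relative errors of variance $\epsilon^2$ in the cells cause a relative mean square error of at most $\kappa\epsilon^2$ in $C$. For fixed parameters, the real block codes of [1]–[8] are row-wise, with $\kappa=O(1)$ and $M=O(rt)$.

**Random model.** Fix $\alpha,\beta>0$, $\rho>\alpha$ and $\tau>\beta$. Let $r=\lfloor s^\rho\rfloor$ and $t=\lfloor s^\tau\rfloor$. The entries of $A$ and $B$ are nonzero independently, with probabilities $p_A=s^{-\alpha}$ and $p_B=s^{-\beta}$. We let $s\to\infty$. By the Chernoff bound, with high probability every row satisfies $|\mathcal A_k|\sim rp_A$ and $|\mathcal B_k|\sim tp_B$. Hence
$$F\sim rt\,s^{1-\alpha-\beta}.$$
We mainly assume $\alpha+\beta<1$. Then $nnz(C)\sim rt$, and the work is polynomially larger than the input and the output. Remark 1 treats $\alpha+\beta>1$. In a hypothesis, $s^{o(1)}$ denotes an arbitrary such function, fixed in advance.

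### A. Main Results

Fix a memory exponent $\mu$ with $0\le\mu<1-\alpha-\beta$. Call a pair of positive integers $(u,v)$ *feasible* if $(u-1)\alpha+(v-1)\beta\le\mu$, and put
$$a=\max\{uv:(u,v)\text{ feasible}\}.$$
Then $a=1$ at $\mu=0$. For $\mu$ close to $1-\alpha-\beta$, it reaches its largest value,
$$a^*=\max\{uv:u\alpha+v\beta<1\}.$$

**Theorem 1.** *Fix $N>S\ge1$ and put $K=N-S$. In the random model, the following hold with high probability.*

*(i) For every feasible $(u,v)$ with $uv\le K$, some row-wise code tolerates any $S$ stragglers with*
$$W_w=\Big(1+\frac S{uv}+o(1)\Big)\frac FN\quad\text{for every worker }w.$$
*It has $M\le rt\,s^{\mu+o(1)}$, $\kappa=O(1)$ and decoding time $O(nnz(C))$. All its other arithmetic costs $o(F)$.*

*(ii) Every real row-wise code that tolerates any $S$ stragglers, with $M\le rt\,s^{\mu+o(1)}$ and $\kappa\le s^{o(1)}$, satisfies*
$$W\ge\Big(1+\frac S{\min(a,K)}-o(1)\Big)F.$$

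The two bounds coincide if $a\le K$, and also if $K=uv$ for some feasible pair. Three cases stand out.

- **Output-sized memory.** At $\mu=0$, replication is optimal in this class. Knowing the patterns does not help, and neither do finer blocks.
- **Very sparse inputs.** If $a^*=1$, replication is optimal in this class for every admissible $\mu$.
- **No overhead.** If $m\alpha+n\beta<1$, take $K=mn$ and $\mu$ close to $1-\alpha-\beta$. Then any $mn$ workers suffice, and each performs $(1+o(1))F/mn$ multiply-adds.

**Table I. Comparison in the random model, with fixed parameters and $s\to\infty$**

| Scheme | Stragglers | $W/F$ | Cells |
|---|---|---|---|
| Replication | any $S$ | $S+1$ | $O(rt)$ |
| Polynomial code [3] | any $S$ | $N$ | $O(rt)$ |
| Sparse code [1], $N=\Theta(mn)$ | random | $\Theta(\ln(mn))$ | $O(rt)$ |
| Low-weight codes [4], [6], [7] | any $S$ | at least $S+1$ | $O(rt)$ |
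| Aligned code, $a\le K$ | any $S$ | $1+S/a$ | $rt\,s^{\mu+o(1)}$ |

**Table II. The staircase for $\alpha=\beta$ and $K\ge a^*$**

| $\alpha$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $[\frac15,\frac14)$ | $[\frac16,\frac15)$ | $[\frac17,\frac16)$ |
|---|---|---|---|---|---|
| Optimal $W/F$ | $1+S$ | $1+S/2$ | $1+S/4$ | $1+S/6$ | $1+S/9$ |

## III. Aligned Codes

### A. Motivating Example

Take $N=3$ and $S=1$. Let $B$ be a dense vector, and let each row of $A$ have two nonzeros in random columns, so that $F=2s$. The usual code splits $A=[A_1,A_2]$ and assigns $A_1$, $A_2$ and $A_1+A_2$. For large $r$ the two nonzeros of a row rarely overlap in the sum, so the total work is about $4s$.

Now suppose row $k$ has values $\xi_1,\xi_2$ in columns $i<i'$. Give worker $w$ the single number $\xi_1+z_w\xi_2$, in a column labelled $(i,i')$. After multiplication by $B$, its cell $(i,i')$ holds
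$$P_{ii'}+z_wQ_{ii'}.$$
Here $P_{ii'}$ and $Q_{ii'}$ are the contributions to $C_i$ and $C_{i'}$ of all rows with support $\{i,i'\}$. If the $z_w$ are distinct, any two workers determine $C$.

The total work is now $3s$, which is the dense optimum $\frac32F$. Each worker needs $\binom r2$ cells, a negligible number when $s\gg r^2$.

### B. General Aligned Code

**Definition 3 (Aligned code).** Fix $u,v$, strip widths $h\le r$ and $h'\le t$, and distinct evaluation points $z_w$.

Cut the columns of $A$ into strips of width $h$. In each row $k$ and each strip, divide the nonzeros into consecutive groups of $u$. Pad an incomplete group by repeating its last column with value zero. A group has a *label* $\mathbf i=(i_1,\dots,i_u)$ listing its columns, and values $\xi_1,\dots,\xi_u$.

Treat $B$ in the same way, using $h'$ and $v$. This gives labels $\mathbf j$ and values $\zeta_1,\dots,\zeta_v$. Put
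$$\tilde A_w(k,\mathbf i)=\sum_{l=1}^u\xi_lz_w^{\,l-1},\qquad \tilde B_w(k,\mathbf j)=\sum_{l'=1}^v\zeta_{l'}z_w^{\,u(l'-1)}.$$
All other entries of $\tilde A_w$ and $\tilde B_w$ are zero.

Write $\mathbf 1_{ij}$ for the matrix with a single one in position $(i,j)$.

**Algorithm 1 (Aligned code)**

1. The master sends $\tilde A_w$ and $\tilde B_w$ to worker $w$.
2. Worker $w$ computes the sparse product $\tilde C_w=\tilde A_w^{\intercal}\tilde B_w$.
3. For each $(l,l')\in[u]\times[v]$, it returns $Y_w^{ll'}=\sum_{\mathbf i,\mathbf j}\tilde C_w(\mathbf i,\mathbf j)\,\mathbf 1_{i_lj_{l'}}$.
4. From any $uv$ workers, the master finds by interpolation the coefficient of $z^{(l-1)+u(l'-1)}$ in $Y^{ll'}$. It outputs the sum of these coefficients over $(l,l')$.

**Lemma 1.** *For all $A$ and $B$, Algorithm 1 outputs $C$. Each worker uses at most $4rt\,h^{u-1}h'^{\,v-1}$ cells, and at most*
$$\sum_k\Big(\frac{|\mathcal A_k|}u+\Big\lceil\frac rh\Big\rceil\Big)\Big(\frac{|\mathcal B_k|}v+\Big\lceil\frac t{h'}\Big\rceil\Big)$$
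*multiply-adds.*

*Proof.* Each cell is a polynomial in $z_w$ of degree less than $uv$. Its coefficient of $z^{(l-1)+u(l'-1)}$ is the sum of $\xi_l\zeta_{l'}$ over the rows that have both labels. Steps 3 and 4 add this sum to position $(i_l,j_{l'})$. Every term is thus added exactly once, in its correct position.

A row of $A$ has at most one incomplete group per strip, and $A$ has at most $\lceil r/h\rceil h^u\le2rh^{u-1}$ labels. The same holds for $B$. ∎

*Proof of Theorem 1(i).* Take $h=\lceil s^\alpha\ln s\rceil$ and $h'=\lceil s^\beta\ln s\rceil$. Then $\lceil r/h\rceil=o(rp_A)$ and $\lceil t/h'\rceil=o(tp_B)$.

Split the rows into $N$ nearly equal classes. Give each class to $uv+S$ cyclically consecutive workers, with a different starting worker for each class, and run Algorithm 1 on each class separately. Any $S$ stragglers leave at least $uv$ workers in every class.

Each worker handles $uv+S$ classes. By Lemma 1, each class costs it $(1+o(1))F/(Nuv)$. Lemma 1 also gives $M\le rt\,s^{(u-1)\alpha+(v-1)\beta+o(1)}$.

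Encoding costs $O(nnz(A)+nnz(B))$, Step 3 costs $O(M)$, and Step 4 costs $O(rt)=O(nnz(C))$. All three are $Fs^{-\Omega(1)}$.

Finally, each $D_e^J$ has at most $uv$ nonzero entries, all bounded. Each cell receives at most one multiply-add per row, with bounded coefficients. Hence $\kappa=O(W/F)=O(1)$. ∎

The code works over any field with at least $N$ elements. A worker returns $uv$ matrices of size $r\times t$ per class. For fixed $N$, this is a constant factor more than in the polynomial code.

**Remark 1 (Sparse output).** If $\alpha+\beta>1$, then $F\sim nnz(C)$ with high probability. Take $(u,v)=(m,n)$ and a single strip, and store the cells sparsely. For fixed $N$, this gives recovery threshold $mn$, overhead $1+o(1)$ and decoding in $O(nnz(C))$ operations. In this regime, however, writing down $C$ already costs as much as computing it.

## IV. Theoretical Analysis

### A. A Converse for Every Pattern

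Call the patterns *$(a,b)$-spread* if no set of $a+1$ positions of $C$ is contained in more than $b$ of the sets $T_k$. The next result involves neither randomness nor a limit.

**Theorem 2.** *Let $a\ge1$ and $b$ be any integers for which the patterns are $(a,b)$-spread. Every real row-wise code that tolerates any $S$ of its $N>S$ workers satisfies $W\ge NF/(N-S)$ and*
$$W\ge\Big(1+(1-\varepsilon)\frac Sa\Big)F,\qquad \varepsilon=2\binom NS\sqrt{\kappa N}\,\Big(\frac{bM}F\Big)^{1/(2a+2)}.$$

*Proof sketch.* In row $k$, declare that a cell serves the $a$ positions of $T_k$ on which its decoding coefficients are largest. By spreadness, the remaining coefficients are small on average. By stability, they contribute little.

The redundancy of row $k$ is the dimension of a kernel, which is the trace of a projector. For a typical term, the decoders for different straggler sets yield $S$ orthonormal kernel vectors that are concentrated on the cells serving that term. Each cell serves at most $a$ terms of the row, so the trace is at least about $S|T_k|/a$. Appendix A has the full proof. ∎

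Appendix B deduces Theorem 1(ii).

**Remark 2 (Matrix–vector products).** The same proofs apply when $B$ is one dense column and $A$ is encoded in advance. Put $t=v=1$ and $\beta=0$, so that $a=1+\lfloor\mu/\alpha\rfloor$. This goes below the block bound of [4] for $\alpha<1/2$, once $\mu\ge\alpha$ and $K\ge2$.

**Remark 3 (Fixed groups of rows).** Theorem 1(ii) also holds if multiply-adds may mix rows within groups of bounded size that are chosen independently of the patterns. This covers entangled polynomial codes [14]. See Appendix B.

### B. Random Stragglers

The guarantee in [1] is probabilistic. In that setting a logarithmic overhead is necessary for our class of codes, and we can identify its constant.

**Theorem 3.** *In the random model, let each worker straggle independently with a fixed probability $\gamma\in(0,1)$. Consider real row-wise codes with $M\le rt\,s^{\mu+o(1)}$ and $\kappa\le s^{o(1)}$ that succeed with probability at least $1/2$. As first $s\to\infty$ and then $N\to\infty$, the least possible value of $N\max_wW_w/F$ is*
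$$(1+o(1))\,\frac{\ln N}{a\ln(1/\gamma)}.$$
*Aligned codes attain it with success probability tending to one.*

The proof is in Appendix C.

### C. Codes That Mix Rows

A code could also choose which rows to mix after seeing the patterns. Call a code *$\Delta$-local* if each form involves at most $\Delta$ entries, and each cell enters at most $\Delta$ entries of $C$ over all its decoders. Block codes with fixed parameters and aligned codes are $O(1)$-local.

**Theorem 4.** *Fix $c>0$ and put*
$$a^+=\Big\lfloor\frac{1+\rho}\alpha\Big\rfloor\Big\lfloor\frac{1+\tau}\beta\Big\rfloor .$$
*In the random model, the following holds with high probability, over every field and for all $N>S$. Every $s^{o(1)}$-local code that tolerates any $S$ stragglers, and has at most $Fs^{-c}$ forms and cells in total, satisfies*
$$W\ge(S+1-o(1))F/a^+.$$

The proof is in Appendix D. No stability is assumed.

For comparison, take square matrices and $\alpha,\beta<1/2$. Choosing $u=\lceil1/(2\alpha)\rceil-1$ and $v=\lceil1/(2\beta)\rceil-1$ gives $a^*\ge1/(16\alpha\beta)$, whereas $a^+\le4/(\alpha\beta)$. So, for fixed $S,K\ge a^*$, the aligned code is within a factor $128+o(1)$ of every code covered by Theorem 4.

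## V. Conclusion

For random sparse inputs and stable row-wise codes, the gain of coding over replication is determined by the largest repeated blocks that the workers have memory to exploit. With output-sized memory there is no gain. With more memory, aligned codes attain the optimal staircase, and for moderately sparse inputs they remove the overhead entirely.

Our results on random inputs are asymptotic, and we report no experiments. We have not determined the exact constant for pattern-dependent mixing of rows, and it may differ from the row-wise one. Our lower bounds do not cover codes that are neither local nor both stable and row-wise, apart from Remark 3. They also do not cover workers that run deeper circuits.

## Appendix

### A. Proof of Theorem 2

Let the code tolerate a family $\mathcal J$ of $L$ straggler sets. Since it is row-wise, we can write
$$y_e=\sum_k\sum_{q=(i,j)\in T_k}\varphi_{ke}(q)A_{ki}B_{kj}.$$
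These monomials are orthonormal for Gaussian values, so $\mathbb E[y_e^2]=\sum_k\|\varphi_{ke}\|^2$.

Discard the cells that no decoder uses. Rescale each remaining cell, and inversely its decoding matrices, so that
$$\nu_e(q)=\sum_{J\in\mathcal J}D_e^J(q)^2$$
is a probability distribution on $[r]\times[t]$. This does not change $\kappa$.

Put $E_k=\{e:\varphi_{ke}\ne0\}$. Each pair $(k,e)$ with $e\in E_k$ needs its own multiply-add, so $W\ge\sum_k|E_k|$. Comparing coefficients in (1) gives
$$\sum_{e\in E_k}D_e^J(q)\,\varphi_{ke}(q')=\mathbb 1[q=q']\qquad(q,q'\in T_k,\ J\in\mathcal J).\tag{2}$$

Let $\mathrm{Top}(k,e)$ consist of the $a$ positions of $T_k$ with the largest $\nu_e$, or of all of $T_k$ if $|T_k|\le a$. For each term $(k,q)$, define
$$\mathrm{St}(k,q)=\{e\in E_k:q\in\mathrm{Top}(k,e)\},$$
$$\eta(k,q)=\sum_{e\in E_k}\varphi_{ke}(q)^2,\qquad\lambda(k,q)=\sum_{e\in E_k\setminus\mathrm{St}(k,q)}\nu_e(q).$$
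Thus $\mathrm{St}(k,q)$ is the set of cells that serve the term, and $\lambda(k,q)$ is the decoding mass outside that set.

**Lemma 2.** *If the patterns are $(a,b)$-spread and $W\le NF$, then*
$$\sum_{(k,q)}\sqrt{\eta(k,q)\lambda(k,q)}\le F\sqrt{L\kappa N}\,(bM/F)^{1/(2a+2)}.$$

*Proof.* Put $\theta_{ke}=\nu_e(T_k\setminus\mathrm{Top}(k,e))$. Fix $e$ and draw $a+1$ independent samples from $\nu_e$.

Any set of at most $a$ positions of $T_k$ has mass at most $\nu_e(\mathrm{Top}(k,e))$. So, as long as the previous samples are distinct elements of $T_k$, the next sample is a new element of $T_k$ with probability at least $\theta_{ke}$. All the samples are therefore distinct elements of $T_k$ with probability at least $\theta_{ke}^{a+1}$.

For any outcome, this event occurs for at most $b$ rows. Hence $\sum_k\theta_{ke}^{a+1}\le b$. Hölder's inequality gives
$$\sum_{(k,q)}\lambda(k,q)=\sum_k\sum_{e\in E_k}\theta_{ke}\le W^{\frac a{a+1}}(bM)^{\frac1{a+1}}\le NF\,(bM/F)^{\frac1{a+1}}.$$
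By the normalization of $\nu_e$,
$$\sum_{(k,q)}\eta(k,q)=\sum_e\mathbb E[y_e^2]=\sum_{J}\sum_e\|D_e^J\|_F^2\,\mathbb E[y_e^2]\le L\kappa F.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

From now on, let $\mathcal J$ consist of all sets of $S$ workers, so that $L=\binom NS$. Fix a row $k$ with $T_k\ne\emptyset$. Let $Z$ be the $|E_k|\times|T_k|$ matrix with entries $\varphi_{ke}(q)$.

By (2), the rows of $Z$ outside any $J$ have rank $|T_k|$. Averaging over $J$ gives $|E_k|(N-S)/N\ge|T_k|$. Summing over $k$ proves the first bound of Theorem 2.

Let $\Pi$ be the orthogonal projector of $\mathbb R^{E_k}$ onto $\ker Z^{\intercal}$. Its trace is $|E_k|-|T_k|$.

**Lemma 3.** *For every $q\in T_k$,*
$$\sum_{e\in\mathrm{St}(k,q)}\Pi_{ee}\ge S\Big(1-2\sqrt{L\,\eta(k,q)\lambda(k,q)}\Big).$$

*Proof.* Abbreviate $\eta=\eta(k,q)$ and $\lambda=\lambda(k,q)$, and put $x_J=(D_e^J(q))_{e\in E_k}$. The vector $x_J$ vanishes on the cells of $J$. By (2), $Z^{\intercal}x_J$ is the unit vector at $q$, and therefore $\|x_J\|\ge\eta^{-1/2}$.

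*Step 1: every subspace $U$ of dimension at most $S$ is far from some $x_J$.* Put $\sigma=1/(2\sqrt{L\eta})$. We show that some $x_J$ has distance at least $\sigma$ from $U$. This is clear if $U=0$.

Otherwise, let the columns of $P$ be an orthonormal basis of $U$, and let $P_J$ consist of the rows of $P$ that belong to workers in $J$. Any $\dim U$ rows belong to some $J\in\mathcal J$. The Cauchy–Binet formula therefore gives
$$\sum_J\det(P_J^{\intercal}P_J)\ge\det(P^{\intercal}P)=1.$$
Choose $J$ whose determinant is at least $1/L$. The eigenvalues of $P_J^{\intercal}P_J$ lie in $[0,1]$, so each is at least $1/L$. Since $x_J$ vanishes on $J$, every $x\in U$ satisfies
$$\|x_J-x\|\ge\|x|_J\|\ge\|x\|/\sqrt L.$$
Hence $\|x_J\|\le(1+\sqrt L)\|x_J-x\|$, and so $\|x_J-x\|\ge\sigma$.

*Step 2: construction of $S$ kernel vectors.* Let $X$ be the matrix with columns $x_J$. By Step 1, its rank exceeds $S$. Apply Step 1 to the span of its top $S$ left singular vectors. Every column lies within the $(S+1)$-st singular value of that span, so this singular value is at least $\sigma$.

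Thus $\|Xz\|\ge\sigma\|z\|$ on some $(S+1)$-dimensional subspace of $\mathbb R^{\mathcal J}$. Intersect this subspace with the hyperplane $\sum_Jz_J=0$. The image of the intersection under $X$ has dimension at least $S$. It lies in $\ker Z^{\intercal}$, because $Z^{\intercal}x_J$ does not depend on $J$.

We obtain orthonormal vectors $\psi_1,\dots,\psi_S\in\ker Z^{\intercal}$, each of the form $Xz$ with $\|z\|\le1/\sigma$.

*Step 3: these vectors are concentrated on $\mathrm{St}(k,q)$.* Row $e$ of $X$ has squared norm $\nu_e(q)$, so $\psi_l(e)^2\le4L\eta\,\nu_e(q)$. Bessel's inequality gives $\sum_l\psi_l(e)^2\le\Pi_{ee}$. Use the second bound on $\mathrm{St}(k,q)$ and the first bound elsewhere:
$$S=\sum_e\sum_l\psi_l(e)^2\le\sum_{e\in\mathrm{St}(k,q)}\Pi_{ee}+4SL\eta\lambda.$$
The sum of the $\Pi_{ee}$ is also nonnegative. The lemma follows because $\max(0,1-x^2)\ge1-x$ for $x\ge0$. ∎

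We now finish the proof of Theorem 2. We may assume $W\le NF$, since $1+S/a\le N$. Each $e\in E_k$ belongs to at most $a$ of the sets $\mathrm{St}(k,q)$. Summing Lemma 3 over $q\in T_k$ gives
$$a\,(|E_k|-|T_k|)\ge S\sum_{q\in T_k}\Big(1-2\sqrt{L\,\eta(k,q)\lambda(k,q)}\Big).$$
Sum over $k$ and apply Lemma 2. The result is $a(W-F)\ge SF(1-\varepsilon)$. ∎

### B. Proof of Theorem 1(ii)

Let $U$ be a set of $a+1$ positions of $C$, occupying $u$ rows and $v$ columns of $C$. Then $uv>a$, so $(u,v)$ is not feasible. Only finitely many pairs $(u,v)$ can occur. Hence there is a constant $\delta$, with $0<\delta<1-\alpha-\beta-\mu$, such that
$$\mathbb P(U\subseteq T_k)=p_A^up_B^v\le s^{-\alpha-\beta-\mu-\delta}$$
for all such $U$.

Put $b=\lceil6s^{1-\alpha-\beta-\mu-\delta}\rceil$. The number of sets $T_k$ containing $U$ is binomial, with mean at most $b/6$. By the Chernoff bound, it exceeds $b$ with probability at most $2^{-b}$. There are only polynomially many sets $U$, so the patterns are $(a,b)$-spread with high probability. Moreover,
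$$bM/F\le s^{-\delta+o(1)}.\tag{3}$$
Thus $\varepsilon=o(1)$ in Theorem 2, and its two bounds give the claim. ∎

For Remark 3, suppose each group $G$ has at most $\ell$ rows. Replace the sets $T_k$ by $T_G=\bigcup_{k\in G}T_k$. For each $q=(i,j)\in T_G$, choose one row $k\in G$ with $q\in T_k$, and let $\varphi_{Ge}(q)$ be the coefficient of $A_{ki}B_{kj}$ in $y_e$.

Then (2) still holds and $\sum_G\|\varphi_{Ge}\|^2\le\mathbb E[y_e^2]$, which is all that Appendix A needs. We also have $\mathbb P(U\subseteq T_G)\le\ell^{a+1}p_A^up_B^v$. Finally, the expectation of $F-\sum_G|T_G|$ is at most $s\ell\,rt(p_Ap_B)^2=o(\mathbb EF)$. The same proof therefore applies.

### C. Proof of Theorem 3

Fix $\delta'\in(0,1)$. We let it tend to zero at the end.

**Achievability.** Form $\lfloor N/g\rfloor$ disjoint groups of
$$g=\Big\lceil\frac{(1+\delta')\ln N}{\ln(1/\gamma)}\Big\rceil$$
workers, and divide the rows evenly among the groups. Each group runs an aligned code with $uv=a$, using the strip widths of Section III.

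A group fails only if fewer than $a$ of its workers finish. This has probability at most $g^a\gamma^{g-a}=o(1/N)$. Each worker performs at most $(1+o(1))F/(a\lfloor N/g\rfloor)$ multiply-adds, as required.

**Converse.** Put $W_{\max}=\max_wW_w$. We may assume $W_{\max}\le F$. Let $\mathcal J$ be the family of straggler sets on which the code succeeds, so that $L\le2^N$. Call a set of workers *safe* if no member of $\mathcal J$ contains it. Let $H(k,q)$ be the set of workers that own a cell of $\mathrm{St}(k,q)$.

Suppose $H(k,q)\subseteq J$ for some $J\in\mathcal J$. Then (2) and the Cauchy–Schwarz inequality give
$$1=\sum_{e\in E_k\setminus\mathrm{St}(k,q)}D_e^J(q)\varphi_{ke}(q)\le\sqrt{\lambda(k,q)\eta(k,q)}.$$
By Lemma 2 and (3), $H(k,q)$ is therefore safe for all but $o(F)$ terms. Also, each worker belongs to $H(k,q)$ for at most $aW_{\max}$ terms.

Now put
$$g=\Big\lfloor\frac{(1-\delta')\ln N}{\ln(1/\gamma)}\Big\rfloor .$$
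Take a maximal family of pairwise disjoint safe sets of size at most $g$, and let it have $n_0$ members. Decoding fails whenever one of them straggles entirely. Hence $(1-\gamma^g)^{n_0}\ge1/2$, which gives $n_0\le\gamma^{-g}\le N^{1-\delta'}$.

The union of this family has at most $gN^{1-\delta'}$ workers. By maximality, it meets every safe set of size at most $g$. So every safe $H(k,q)$ either meets this union or has at least $g+1$ members. Counting the two kinds of terms gives
$$(1-o(1))F\le aW_{\max}\Big(gN^{1-\delta'}+\frac N{g+1}\Big).$$
As $N\to\infty$, the first summand is negligible compared with the second. Therefore $NW_{\max}/F\ge(1-o(1))(g+1)/a$. ∎

### D. Proof of Theorem 4

Let the code be $\Delta$-local with $\Delta=s^{o(1)}$. Put
$$u=\lfloor(1+\rho)/\alpha\rfloor+1,\qquad v=\lfloor(1+\tau)/\beta\rfloor+1,$$
so that $a^+=(u-1)(v-1)$.

Consider bipartite graphs whose left vertices are tuples $\mathbf k\in[s]^u$ and whose right vertices are tuples $\mathbf i\in[r]^u$. An edge $(\mathbf k,\mathbf i)$ *names* the entries $(k_l,i_l)$ of $A$, for $l\in[u]$.

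**Lemma 4.** *With high probability, there is no $V\ge1$ for which such a graph has $V$ vertices and $R=\lceil Vs^{c/4}\rceil$ edges that together name $uR$ distinct nonzero entries of $A$.*

*Proof.* Necessarily $V\le R\le sr$. There are at most $(s^u+r^u)^V$ choices of vertices. For large $s$, the number of choices of edges is at most
$$\binom{V^2}R\le(eV^2/R)^R\le V^R\le(sr)^R.$$
A given set of $uR$ distinct entries is nonzero with probability $p_A^{uR}$. So the probability for a given $V$ is at most
$$(s^u+r^u)^V s^{-(u\alpha-1-\rho)R}.$$
Since $u\alpha>1+\rho$ and $R\ge Vs^{c/4}$, this is at most $s^{-V}$ for large $s$. Sum over $V$. ∎

Assume the conclusion of Lemma 4, and its analogue for $B$ with $v$ in place of $u$. Both are properties of the patterns alone.

**Charging.** A multiply-add $y_e\leftarrow y_e+f(A)f'(B)$ *covers* the term $A_{ki}B_{kj}$ if $f$ involves $A_{ki}$, $f'$ involves $B_{kj}$, and cell $e$ enters $C_{ij}$. Every term is covered at $S+1$ or more workers. Otherwise all the covering workers could straggle, and the monomial would be missing from the decoded $C_{ij}$.

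Let each worker charge every term it covers to one of its covering multiply-adds. There are at least $(S+1)F$ charges in total, and at most $\Delta^2$ on any one multiply-add.

Call a multiply-add *$A$-heavy* if its charged terms involve at least $u$ distinct entries of $A$. Call it *$B$-heavy* if they involve at least $v$ distinct entries of $B$. A term is determined by its two entries, so any other multiply-add has at most $a^+$ charges.

**Heavy multiply-adds are rare.** Let worker $w$ have $M_w$ forms and cells. We claim that it has at most $M_ws^{c/2}$ multiply-adds that are $A$-heavy.

For each of them, choose $u$ charged terms $A_{k_li_l}B_{k_lj_l}$ with distinct entries $(k_l,i_l)$. Draw an edge from the left vertex $(\mathbf k,\mathbf j)$ to the right vertex $(\mathbf i,\mathbf j)$. Different multiply-adds give different edges, because their charged terms are disjoint.

A left vertex is a $u$-tuple of entries of one form. A right vertex is a $u$-tuple of positions entered by one cell. The graph thus has at most $M_w\Delta^u$ vertices, and it is a disjoint union of parts indexed by $\mathbf j$. If the claim fails, some part has $V$ vertices and more than $Vs^{c/2}\Delta^{-u}$ edges.

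In this part, an entry $(k,i)$ is named in coordinate $l$ by at most one edge, because worker $w$ charges the term $A_{ki}B_{kj_l}$ only once. Each edge therefore shares an entry with fewer than $u^2$ other edges. A greedy choice keeps at least a $1/u^2$ fraction of the edges, with pairwise disjoint named entries.

For large $s$, at least $\lceil Vs^{c/4}\rceil$ edges remain. This contradicts Lemma 4 and proves the claim. The same argument bounds the number of $B$-heavy multiply-adds.

**Conclusion.** Since $\sum_wM_w\le Fs^{-c}$, we obtain
$$(S+1)F\le a^+W+2\Delta^2s^{c/2}\sum_wM_w=a^+W+o(F).\qquad∎$$
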